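# A Short Proof of the Expressivity and Invariance of STAGE over Distinct Attribute Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

To transfer across attribute domains, a Graph Neural Network (GNN) should ignore the scale of each attribute and still see how the attributes depend on one another. The main theorem of Shen et al. (2025) states that their STAGE encoding does this: every rank test of dependence can be computed from it by a multilayer perceptron (MLP). The known proof builds a hypergraph, shows that it is a maximal invariant, and translates between the hypergraph and the encoding in both directions. In this paper, we replace these steps with one identity. The diagonals of the STAGE matrices are the original sample after an increasing change of scale, so a rank test can be evaluated on them directly. The proof is elementary, allows ties, and gives exact equality with the MLP. We also prove the accompanying invariance theorem independently of the expressivity theorem.

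## 1. Introduction

Zero-shot transfer asks a trained model to work on a new domain without further training. On attributed graphs, the new domain may use other attributes, measured in other units and listed in another order. An encoding for this setting needs two guarantees. It should be *invariant* to such changes, and it should be *expressive* enough to retain the dependencies between attributes.

Shen et al. (2025) give both guarantees for STAGE, which assigns to each edge $e$ a matrix $S^e$ of empirical probabilities. Their central result, Theorem 3.3, says that an injective encoding of these matrices, followed by an MLP, can reproduce any test of dependence between the attributes of adjacent nodes. Their Theorem 3.4 derives from it that STAGE is invariant to order-preserving changes of attribute values and to permutations of attributes and nodes.

Their argument passes through a second data structure. It builds a hypergraph of order statistics and proves that it is a maximal invariant (their Lemma B.3). It then constructs maps from the matrices to the hypergraph and back, and argues that these are mutually inverse (their Lemma B.4). Finally, it invokes universal approximation.

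In this paper, we show that the hypergraph, both lemmas and the approximation theorem can be removed. Let $\mathcal E$ be the multiset of attribute pairs on the edges. The diagonal of $S^e$ is obtained by applying the empirical distribution functions to the attributes of the endpoints of $e$. These functions are strictly increasing on the observed values, so every rank test $T$ satisfies

$$T(\mathcal E)=T\big(\{\!\{\operatorname{diag}S^e : e\in E\}\!\}\big).$$

*Nothing has to be reconstructed from the matrices, because the test applies to their diagonals as they stand.* Only finitely many such multisets occur at a given graph size, so linear interpolation supplies the MLP.

We prove Theorem 3.3 in this way, and we also prove the other two theorems of Shen et al. None of the three proofs relies on an external result.

## 2. The STAGE Encoding

Let $G=(V,E,X)$ have $m=|V|$ nodes, a nonempty edge set $E\subseteq V\times V$, and attributes $x^u=(x^u_1,\dots,x^u_d)$ for $u\in V$. We write an edge as $e=(e_1,e_2)$ and list undirected edges in both orientations.

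**Comparison sets.** For an attribute $i$ and a node $u$, put

$$L_i(u)=\begin{cases}\{w\in V: x_i^w\le x_i^u\} & \text{if attribute $i$ is totally ordered},\\ \{w\in V: x_i^w= x_i^u\} & \text{if attribute $i$ is unordered}.\end{cases}\tag{1}$$

An index $a=(i,r)\in[d]\times\{1,2\}$ names attribute $i$ at endpoint $r$. For an edge $e$, it selects a set of nodes and a set of edges:

$$V^e_a=L_i(e_r),\qquad E^e_a=\{e'\in E: e'_r\in L_i(e_r)\}.$$

For $a=(i,r)$ and $b=(j,s)$, the STAGE matrix of $e$ has the entry

$$S^e_{ab}=\begin{cases}|V^e_a|\,/\,m & \text{if } a=b,\\ |V^e_a\cap V^e_b|\,/\,|V^e_b| & \text{if } a\ne b \text{ and } r=s,\\ |E^e_a\cap E^e_b|\,/\,|E^e_b| & \text{if } r\ne s.\end{cases}\tag{2}$$

The denominators are positive because $e_s\in V^e_b$ and $e\in E^e_b$. These are the probabilities of Shen et al. (2025, Figure 2 and Appendix B.3), written as counts. Our Appendix B also treats the variant in their pseudocode.

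**Definition 2.1** (STAGE-edge-graph). The graph $\mathbf G(S^e)$ is the complete directed graph on $[d]\times\{1,2\}$ in which node $a$ carries $S^e_{aa}$ and edge $(a,b)$ carries $S^e_{ab}$. In the version *with identifiers*, node $a$ also carries the label $a$.

**The model.** STAGE applies a GNN $M_1$ to each $\mathbf G(S^e)$, without identifiers, to obtain an embedding $\mathbf r^e$. It then applies a GNN $M_2$ to $(V,E,(\mathbf r^e)_{e\in E})$. As usual, graph-level outputs of a GNN are invariant under isomorphisms of attributed graphs, and node- and link-level outputs are equivariant.

## 3. Statistical Guarantees of STAGE

This section states the three theorems under the numbers they have in Shen et al. (2025). Complete proofs are in Appendix A. As in that paper, Theorems 3.2 and 3.3 concern a fixed number $d$ of totally ordered attributes. Their Section 3.1 also fixes the number of nodes, whereas we only bound it. Let $\mathbb G_{n,d}$ be the class of graphs with at most $n$ nodes and $d$ totally ordered attributes.

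### 3.1. Dependence Tests and Ranks

The sample of a graph $G$ is the multiset

$$\mathcal E(G)=\{\!\{(x^{e_1},x^{e_2}):e\in E\}\!\}.$$

Following Shen et al., a *COGF* is a componentwise order-preserving transformation of attributes. That is, it is a tuple $f=(f_1,\dots,f_d)$ of strictly increasing maps between totally ordered sets. It acts on a sample by applying $f_i$ to attribute $i$ at both endpoints.

For real attributes, it does not matter whether $f_i$ is given on all of $\mathbb R$ or only on the finitely many observed values. In the second case, interpolating linearly and continuing with slope 1 at both ends gives an increasing bijection of $\mathbb R$.

**Definition 3.1** (Dependence test). A dependence test is a real-valued function $T$ of samples such that $T(f(\mathcal E))=T(\mathcal E)$ for every COGF $f$ defined on the values in $\mathcal E$.

Shen et al. identify tests of dependence with rank tests, citing Bell (1964) and Berk & Bickel (1968), and this invariance is the only property of $T$ that their proofs use. Appendix B shows that it is also necessary for Theorem 3.3. We likewise follow them in calling a vector-valued encoder *most expressive* if some choice of its parameters makes it injective, with isomorphic inputs regarded as equal.

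Let $o_i(u)=1+|\{w:x_i^w<x_i^u\}|$, so that tied values share their smallest rank. The *feature hypergraph* $\mathcal F(G)$ has the global label $m$, labeled nodes $(i,k,r)\in[d]\times[m]\times\{1,2\}$, and the multiset of hyperedges

$$H_e=\{(i,o_i(e_r),r): i\in[d],\ r\in\{1,2\}\},\qquad e\in E.$$

**Theorem 3.2.** *A most expressive hypergraph encoder has parameters $\theta$ with the following property. For every dependence test $T$, some MLP $h$ satisfies $T(\mathcal E(G))=h(M_\theta(\mathcal F(G)))$ for all $G\in\mathbb G_{n,d}$.*

We include this theorem for completeness. The next two do not use it.

### 3.2. Expressivity and Invariance

The main theorem draws the same conclusion from STAGE-edge-graphs.

**Theorem 3.3.** *Let $M^g$ be a most expressive GNN encoder of STAGE-edge-graphs with identifiers, and let $M^s$ be a most expressive multiset encoder. There are parameters $\theta_g,\theta_s$ for which*

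$$M(G)=M^s_{\theta_s}\big(\{\!\{M^g_{\theta_g}(\mathbf G(S^e)):e\in E\}\!\}\big)\tag{3}$$

*has the following property. For every dependence test $T$, some MLP $h$ satisfies*

$$T(\mathcal E(G))=h(M(G))\qquad\text{for all }G\in\mathbb G_{n,d}.$$

*Moreover, $M$ is invariant under COGFs, and $M(G)=M(G')$ implies $\mathcal E(G')=f(\mathcal E(G))$ for some COGF $f$.*

The parameters do not depend on $T$, the MLP does not depend on $G$, and the equality is exact. The last sentence is the maximal invariance property that Shen et al. state within their proof.

**COGG transformations.** A *COGG* from $G=(V,E,X)$ to $G'=(V',E',X')$ consists of a bijection $\pi:V\to V'$, a permutation $\sigma$ of $[d]$, and strictly increasing maps $f_1,\dots,f_d$ such that

$$E'=\{(\pi u,\pi v):(u,v)\in E\},\qquad (x')^{\pi u}_{\sigma(i)}=f_i(x^u_i).\tag{4}$$

We also allow attributes $i$ and $\sigma(i)$ to be both unordered, in which case $f_i$ is any injection.

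**Theorem 3.4.** *For all GNNs $M_1$ and $M_2$, STAGE is invariant to COGGs. Its node- and link-level outputs are permuted by $\pi$.*

The reason is that the attributes enter Equation (2) only through the sets $L_i(u)$, and a COGG merely renames these sets.

## 4. Related Work

**The Original Proof.** The encoding and the three theorems are due to Shen et al. (2025), and theirs is the only earlier proof we know. Some of our ingredients appear there. Their Lemma B.3 uses piecewise linear increasing maps, and one direction of their Lemma B.4 reads the diagonal entries in order to rebuild the hypergraph. Our simplification is to treat the diagonals as a sample on which $T$ already has the required value. In Theorem 3.4, we use the symmetry of $M_1$ and $M_2$ as they do, but replace their appeal to Theorem 3.3 with a direct count.

**Ranks and Canonical Forms.** It is classical that ranks are a maximal invariant under increasing maps (Lehmann & Romano, 2005, Section 6.2). Transforming a sample by its empirical marginals is the construction behind the empirical copula (Deheuvels, 1979). Evaluating an invariant function at a chosen representative of each orbit is known in machine learning as canonicalization (Aslan et al., 2022; Ma et al., 2024). Our proof observes that STAGE already computes such a representative.

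**Interpolation and Injective Encoders.** Exact interpolation by one hidden layer is standard (Pinkus, 1999, Section 5). The triangular construction in Lemma A.1 follows Zhang et al. (2017). Encoding a multiset injectively by a sum of codes follows Zaheer et al. (2017) and Xu et al. (2019).

**Transfer across Attribute Domains.** Eliasof et al. (2026) prove invariance in distribution to attribute permutations for covariances of random projections. Yom-Tov & Gal (2026) prove permutation symmetries for a graph built on the attribute dimensions. These results concern other encodings and do not give the theorems above.

## 5. Conclusion and Future Work

The guarantees of STAGE follow from two facts about comparison sets. Their sizes increase strictly with the attribute value, which gives expressivity. They are only renamed by a COGG, which gives invariance.

The proof also shows that Theorem 3.3 remains true if every off-diagonal entry of $S^e$ is deleted. That theorem therefore does not explain the benefit of the conditional probabilities. A natural next step is to determine what they contribute once the identifiers are dropped, as they are in the deployed model.

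## References

Aslan, B., Platt, D., and Sheard, D. Group invariant machine learning by fundamental domain projections. arXiv:2202.02164, 2022.

Bell, C. B. A characterization of multisample distribution-free statistics. *Annals of Mathematical Statistics*, 35(2):735–738, 1964.

Berk, R. and Bickel, P. On invariance and almost invariance. *Annals of Mathematical Statistics*, 39(5):1573–1576, 1968.

Deheuvels, P. La fonction de dépendance empirique et ses propriétés. *Académie Royale de Belgique, Bulletin de la Classe des Sciences*, 65:274–292, 1979.

Eliasof, M., Mantri, K. S. I., Bevilacqua, B., Ribeiro, B., and Schönlieb, C.-B. Bridging input feature spaces towards graph foundation models. arXiv:2605.04834, 2026.

Lehmann, E. L. and Romano, J. P. *Testing Statistical Hypotheses*. Springer, 3rd edition, 2005.

Leshno, M., Lin, V. Y., Pinkus, A., and Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6(6):861–867, 1993.

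Ma, G., Wang, Y., Lim, D., Jegelka, S., and Wang, Y. A canonicalization perspective on invariant and equivariant learning. arXiv:2405.18378, 2024.

Pinkus, A. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8:143–195, 1999.

Shen, Y., Zhou, J., Bevilacqua, B., Robinson, J., Kanatsoulis, C., Leskovec, J., and Ribeiro, B. Zero-shot generalization of GNNs over distinct attribute domains. In *ICML*, PMLR 267:54701–54731, 2025.

Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? In *ICLR*, 2019.

Yom-Tov, O. and Gal, A. Neural message passing on structural interaction graphs for fully-inductive graph neural networks. arXiv:2608.08567, 2026.

Zaheer, M., Kottur, S., Ravanbakhsh, S., Póczos, B., Salakhutdinov, R., and Smola, A. Deep sets. In *NeurIPS*, 2017.

Zhang, C., Bengio, S., Hardt, M., Recht, B., and Vinyals, O. Understanding deep learning requires rethinking generalization. In *ICLR*, 2017.

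## A. Proofs

### A.1. Exact interpolation

**Lemma A.1.** *Every real function $y$ on a finite set $Z\subset\mathbb R^k$ is the restriction of an MLP with one hidden ReLU layer.*

*Proof.* Choose $w$ outside the finitely many hyperplanes $(z-z')^\perp$, where $z\neq z'$ lie in $Z$. Number the points $z_1,\dots,z_N$ so that $t_j=w\cdot z_j$ increases strictly, and put

$$h(z)=y(z_1)+\sum_{j=1}^{N-1}c_j\max(0,\,w\cdot z-t_j).$$

Then $h(z_1)=y(z_1)$. The value $h(z_{j+1})$ involves only $c_1,\dots,c_j$, and the coefficient of $c_j$ is $t_{j+1}-t_j>0$. Choose $c_1,c_2,\dots$ in turn so that $h(z_{j+1})=y(z_{j+1})$. □

### A.2. Dependence tests as functions of the diagonal

**Theorem 3.3** (restated). *For suitable parameters in (3), every dependence test equals $h\circ M$ on $\mathbb G_{n,d}$ for some MLP $h$. Moreover, $M$ is invariant under COGFs and determines the sample up to a COGF.*

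*Proof.* Choose $\theta_g$ and $\theta_s$ so that both encoders are injective, and put

$$D(G)=\{\!\{\operatorname{diag}S^e:e\in E\}\!\}.$$

**The diagonals are a rescaled sample.** On the observed values of attribute $i$, define $F_i(t)=|\{w:x_i^w\le t\}|/m$. If $t<t'$ are observed, then $F_i(t')$ counts every node counted by $F_i(t)$, and also a node with value $t'$. Hence $F_i$ is strictly increasing, and $F_G=(F_1,\dots,F_d)$ is a COGF. By (2), $\operatorname{diag}S^e=(F_G(x^{e_1}),F_G(x^{e_2}))$. Therefore

$$D(G)=F_G(\mathcal E(G)),\qquad\text{and so}\qquad T(\mathcal E(G))=T(D(G)).\tag{5}$$

**The representation determines the test.** Suppose $M(G)=M(G')$. By injectivity, $G$ and $G'$ have the same multiset of STAGE-edge-graphs. The identifiers fix the position of each matrix entry, so $D(G)=D(G')$. By (5), the rule $y(M(G))=T(\mathcal E(G))$ thus defines a function $y$ on the range of $M$.

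**The range is finite.** A graph in $\mathbb G_{n,d}$ gives at most $n^2$ matrices of size $2d\times 2d$. Each entry is a ratio of integers between $0$ and $n^2$. So $M$ has finite range, and Lemma A.1 extends $y$ to the required MLP $h$.

For the last claim, a COGF changes no set $L_i(u)$, so it does not change $M$. If $M(G)=M(G')$, then $D(G)=D(G')$, and (5) shows that the COGF $F_{G'}^{-1}\circ F_G$ is defined on the values in $\mathcal E(G)$ and carries it to $\mathcal E(G')$. □

**Theorem 3.2** (restated). *For suitable $\theta$, every dependence test equals $h\circ M_\theta\circ\mathcal F$ on $\mathbb G_{n,d}$ for some MLP $h$.*

*Proof.* Choose $M_\theta$ injective. The maps $x_i^u\mapsto o_i(u)$ form a COGF, and the hyperedges list the image of $\mathcal E(G)$ under it. Hence $M_\theta(\mathcal F(G))$ determines $T(\mathcal E(G))$. Only finitely many hypergraphs occur, so Lemma A.1 applies. □

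### A.3. Invariance to COGGs

**Theorem 3.4** (restated). *STAGE is invariant to COGGs, with node- and link-level outputs permuted by $\pi$.*

*Proof.* Let $G$ and $G'$ be related by (4). Each $f_i$ preserves and reflects the comparison used in (1), so $L'_{\sigma(i)}(\pi u)=\pi L_i(u)$.

Write $\sigma a=(\sigma(i),r)$ for $a=(i,r)$. Then $\pi$ carries $V^e_a$ onto $(V')^{\pi e}_{\sigma a}$ and $E^e_a$ onto $(E')^{\pi e}_{\sigma a}$. Bijections preserve intersections and sizes, so (2) gives

$$(S')^{\pi e}_{\sigma a,\sigma b}=S^e_{ab}.$$

Thus $\mathbf G(S^e)$ and $\mathbf G((S')^{\pi e})$ are isomorphic, and $M_1$ gives them the same embedding. Hence $\pi$ is an isomorphism between the two inputs of $M_2$, and the claim follows. □

## B. Additional Discussion of the Hypotheses

The proofs above do not depend on this appendix.

**Injective encoders exist.** Theorem 3.3 assumes most expressive encoders, but on $\mathbb G_{n,d}$ they are easy to build. Only finitely many triples $(a,b,S^e_{ab})$ occur, so give each a one-hot code. Let node $a$ add the code of $(a,a,S^e_{aa})$ to the codes of $(a,b,S^e_{ab})$, received as messages from its neighbors $b$. Summing over the nodes gives a vector that lists every entry of $S^e$. For $M^s$, sum one-hot codes of the finitely many resulting vectors, which records their multiplicities. All these codes are computed by MLPs, by Lemma A.1 applied to each coordinate.

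**Other activations.** For a continuous nonpolynomial activation, networks with one hidden layer form a dense linear subspace of $C(K)$ for every compact $K\subset\mathbb R^k$ (Leshno et al., 1993). If $K$ is finite, a dense subspace is the whole space. So Lemma A.1, and with it exact equality in Theorems 3.2 and 3.3, holds for these activations too.

**The test must be invariant.** Since $M$ is invariant under COGFs, so is every function $h\circ M$. Definition 3.1 therefore imposes only what the conclusion forces. For example, no proof could cover Pearson's correlation. On the undirected path with values $0,1,t$, the covariance of the endpoints is $-(t-2)^2/16$. It vanishes at $t=2$ and not at $t=3$, although the STAGE matrices agree.

**The size must be bounded.** Fix any vector-valued representation $M$ and graphs $G_k$ with $k$ edges. Let $b_k<\infty$ bound $|h(M(G_k))|$ over all ReLU MLPs with at most $k$ parameters, each in $[-k,k]$. Then $T(\mathcal E)=b_{|\mathcal E|}+1$ satisfies Definition 3.1, and every fixed ReLU MLP fails on $G_k$ for large $k$.

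**Unordered attributes.** Theorem 3.3 applies to a categorical attribute once it is given an arbitrary order and encoded with $\le$. It does not extend to the equality encoding in (1). Take four nodes with values $\alpha,\alpha,\beta,\beta$ and two undirected perfect matchings, one joining equal values and the other joining unequal values. In both, every $S^e$ has diagonal entries $1/2$ and off-diagonal entries $1$. Yet the fractions of edges with equal endpoint values are $1$ and $0$. Theorem 3.4 holds for both encodings.

**Marginals sampled from edges.** Algorithm 1 of Shen et al. can be read as computing the diagonal from the endpoints of a uniform edge, in place of the uniform node used in their proofs. Theorem 3.4 is unaffected, since the entries are still ratios of counts preserved by $\pi$.

On undirected graphs, $F_i$ becomes the degree-weighted distribution function. This is still strictly increasing on the values in $\mathcal E(G)$, so the proof of Theorem 3.3 is unchanged.

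On directed graphs, sources and targets are rescaled by different increasing maps. The same proof then covers the tests that are invariant under separate COGFs at the two endpoints. Some restriction is needed under this reading, because single directed edges with values $(0,1)$ and $(1,0)$ give the same matrix.

**The correspondence with hypergraphs.** We neither use nor reprove Lemma B.4 of Shen et al., and its inverse map does not exist in general. Take one edge joining nodes with attributes $(2,2)$ and $(4,4)$. Add two isolated nodes, either with attributes $(1,1),(3,3)$ or with attributes $(1,3),(3,1)$. The two feature hypergraphs coincide. At the node $u$ with attributes $(2,2)$, however, the entry $|L_1(u)\cap L_2(u)|/|L_2(u)|$ equals $1$ in the first graph and $1/2$ in the second. The proof in Appendix A.2 shows that Theorem 3.3 holds regardless.
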